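# How much can conditional calibration gain over Benjamini–Hochberg?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence-adjusted Benjamini–Hochberg procedure (dBH) of Fithian and Lei uses known dependence to calibrate a $q$-value cutoff for each of $m$ hypotheses. Its guarantees bound the rejection set from below. We bound it from above, for every data set. For $z$-tests, $t$-tests and linear models, one- or two-sided and with arbitrary correlations, every rejection of dBH at level $\alpha$ is a rejection of BH at level $2\alpha$. The constant 2 is optimal, and a larger universal constant covers all log-concave exponential families. For one-sided, nonnegatively correlated $z$-tests with many but sparse discoveries, we determine the exact worst-case gain from $k$ rounds of calibration. The level multipliers are $2, 5/2, 71/24, \dots$, and they grow like $k/e$. Finally, every conditionally calibrated thresholding rule for one-sided $z$- or $t$-tests is contained in an explicit harmonic-mean procedure, which repeated calibration attains in a limit. The largest possible gain in level for such rules is exactly $\sum_{j\le m}1/j$, the factor that the Benjamini–Yekutieli correction gives up.

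## 1 Introduction

Conditional calibration (Fithian and Lei, 2020) turns knowledge of the dependence among test statistics into finite-sample control of the false discovery rate (FDR). Its main instance, dBH, can also find hypotheses that the procedure of Benjamini and Hochberg (1995) misses, and under positive dependence it never finds fewer. This raises a question: if dBH rejects a hypothesis at level $\alpha$, how large can that hypothesis's ordinary BH $q$-value be?

The definition suggests no useful bound, and for general positively dependent $p$-values the calibrated cutoffs can be of order $m\alpha$. Yet Fithian and Lei mention, in an appendix on computation, that under positive dependence the cutoffs stayed below $2\alpha$ in their pilot experiments. Their software caps the cutoffs at that value, and they point out that the observation has no theoretical support.

We prove that it is a theorem, with exactly that constant, in every model they implemented and for correlations of either sign. The reason is geometric. Calibration moves the data along a curve on which $p_i$ decreases, and on that curve no larger $p$-value shrinks by a greater factor than $p_i$ does. The same fact determines what repeated calibration can gain. Writing $L_m=\sum_{j=1}^m 1/j$, we obtain the following optimal constants.

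| Procedure at level $\alpha$ | Contained in BH at level | Setting |
|---|---|---|
| $\mathrm{dBH}_\gamma$ | $(\gamma+1)\alpha$ | all $z$- and $t$-tests (Theorem 2) |
| $k$ rounds, $\mathrm{dBH}^k_\gamma$ | $(\gamma+\beta_k+o(1))\alpha$, with $\beta_k=1,\frac32,\frac{47}{24},\dots$ | one-sided $z$-tests, nonnegative correlations, many but sparse discoveries (Theorem 6) |
| any calibrated thresholding rule | $L_m\alpha$ | one-sided $z$- and $t$-tests (Theorem 8) |

### 1.1 BH and its calibrated versions

We test $H_1,\dots,H_m$ using $p$-values $p_i=p_i(X)$ with order statistics $p_{(1)}\le\dots\le p_{(m)}$. The *rank* of $H_i$ is $N_i=|\{j:p_j\le p_i\}|$, and its $q$-value is

$$
q_i=\min_{\ell\ge N_i}\frac{m\,p_{(\ell)}}{\ell}=\min_{1\le \ell\le m}\frac{m\,(p_{(\ell)}\vee p_i)}{\ell}. \tag{1}
$$

Thus $q_i$ is continuous and nondecreasing in the $p$-values, and $p_i\le q_i\le mp_i$. The $\mathrm{BH}(c)$ procedure rejects $\mathcal R^{\mathrm{BH}(c)}=\{i:q_i\le c\}$. We write $R$ for the size of a rejection set $\mathcal R$.

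Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$, and a conditioning statistic $S_i$ for each hypothesis. Starting from $\mathcal R_+^{(0)}=\mathcal R^{\mathrm{BH}(\gamma\alpha)}$, define for $k\ge1$

$$
\widehat R_i^{(k)}=\big|\mathcal R_+^{(k-1)}\cup\{i\}\big|,\qquad
g_i^{(k)}(c\,;S_i)=\sup_{P\in H_i}\mathbb E_P\left[\frac{1\{q_i\le c\}}{\widehat R_i^{(k)}}\,\Big|\,S_i\right],
$$

$$
\mathcal R_+^{(k)}=\big\{i:\ g_i^{(k)}(q_i\,;S_i)\le\alpha/m\big\}.
$$

The calibrated cutoff $\hat c_i^{(k)}$ is the supremum of those $c$ with $g_i^{(k)}(c\,;S_i)\le\alpha/m$. The procedure $\mathrm{dBH}^k_\gamma(\alpha)$ reports $\mathcal R_+^{(k)}$ if $R_+^{(k)}\ge\widehat R_i^{(k)}$ for all its members $i$, and otherwise reports a randomly pruned subset. Our upper bounds apply to $\mathcal R_+^{(k)}$, so the details of pruning are irrelevant.

The case $k=1$ is $\mathrm{dBH}_\gamma$, which is called dBY when $\gamma=1/L_m$. Taking $k\ge2$ is *recursive refinement*. These constructions are from Fithian and Lei (2020, Sections 2.2–2.5).

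### 1.2 Earlier comparisons with BH

Benjamini and Yekutieli (2001) proved that $\mathrm{BH}(\alpha)$ controls the FDR under positive regression dependence (PRDS), and that $\mathrm{BH}(\alpha/L_m)$ always does. Fithian and Lei showed that $\mathrm{dBH}_1(\alpha)$ contains the first procedure under a conditional form of PRDS, that dBY contains the second, and that refinement enlarges both. Later work uses calibration to improve knockoffs (Luo et al., 2022) and e-BH (Lee and Ren, 2024), or improves dBH itself by e-closure (Ramdas, 2026). Nguyen and Fithian (2025) study related iterations for dependency graphs, where the procedures lie inside $\mathrm{BH}(\alpha)$ by construction.

Another literature measures how far the FDR of BH can fall below its nominal level (Finner et al., 2007; Ghosh and Sarkar, 2026) or rise above it (Dobriban, 2026; Lei, 2026; Wei, 2026). These results average over the data. Since $\hat c_i$ responds to the FDR contribution at the observed $S_i$, they do not bound the cutoffs. We know of no earlier dimension-free upper bound on them.

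## 2 A bound on the calibrated cutoffs

### 2.1 Rays and their speed

In our models, the sample points with $p_i<1$ are partitioned, for each $i$, into curves that we call *rays*. Along a ray, $S_i$ is constant, $p_i$ runs bijectively through $(0,1)$, and all $p$-values are continuous functions of $p_i$. When the $i$th parameter is zero, $p_i$ is uniform given the ray. Each value of $S_i$ corresponds to one ray for a one-sided test, and to two equally likely rays for an equal-tailed two-sided test.

We take conditional expectations to be integrals along rays, so the procedures are defined at every sample point. For $y\in(0,1]$, let $x_{i,y}$ be the point on the $i$th ray through $x$ at which the $i$th $p$-value is $y\,p_i(x)$.

For $K\ge1$ and $\bar u\in(0,1]$, we say the model has *speed $K$ below $\bar u$* if

$$
p_j(x_{i,y})\ge\big(1-K(1-y)\big)\,p_j(x)
\quad\text{whenever } p_i(x)\le p_j(x)\wedge\bar u\text{ and } y\in(0,1]. \tag{2}
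$$

*Unit speed* means $K=\bar u=1$, so that the factor in (2) is $y$. There is no restriction on the $p$-values smaller than $p_i$, or on how fast any $p$-value may increase.

Applying (2) to the $m-\ell+1$ largest $p$-values shows that, when $p_i(x)\le\bar u$,

$$
p_{(\ell)}(x_{i,y})\ge\big(1-K(1-y)\big)\,p_{(\ell)}(x)\qquad\text{for all }\ell\ge N_i(x). \tag{3}
$$

Section 3 proves that $z$- and $t$-tests have unit speed, and that log-concave exponential families have speed $3e$ below $1/2$.

### 2.2 The main bound

**Lemma 1.** *Suppose the model has speed $K$ below $\bar u$, and let $0<b<c<\bar u$. Then along every ray for $H_i$,*

$$
\int_0^1\frac{1\{q_i\le c\}}{|\mathcal R^{\mathrm{BH}(b)}\cup\{i\}|}\,dp_i\ \ge\ \frac{c-b}{Km}.
$$

*Proof.* Since $q_i$ is continuous and $p_i\le q_i\le mp_i$, there is a point $x$ on the ray with the smallest $p_i$ among those where $q_i=c$. Then $q_i(x_{i,y})\le c$ for every $y\in(0,1]$, and $p_i(x)\le c<\bar u$.

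Put $r=N_i(x)$. By (1), $p_{(\ell)}(x)\ge c\ell/m$ for all $\ell\ge r$. In particular $p_i(x)\ge cr/m$.

If $1-y<(1-b/c)/K$, then (3) gives $p_{(\ell)}(x_{i,y})>b\ell/m$ for all $\ell\ge r$. At such a point $\mathrm{BH}(b)$ makes at most $r-1$ rejections, so the integrand is at least $1/r$. The integral is therefore at least

$$
p_i(x)\cdot\frac{1-b/c}{K}\cdot\frac1r\ \ge\ \frac{c-b}{Km}.\qquad\square
$$

**Theorem 2.** *Suppose the model has speed $K$ below $\bar u$, and $(\gamma+Kk)\alpha<\bar u$. Then $\hat c_i^{(k)}\le(\gamma+Kk)\alpha$ for every $i$ and every data set.*

*In particular, for one- or two-sided $z$-tests, $t$-tests and tests of linear model coefficients, with any correlation matrix and at any level,*

$$
\mathcal R^{\mathrm{dBH}^k_\gamma(\alpha)}\subseteq\mathcal R^{\mathrm{BH}((\gamma+k)\alpha)}. \tag{4}
$$

*Proof.* Let $b=(\gamma+K(k-1))\alpha$. We have $\mathcal R_+^{(k-1)}\subseteq\mathcal R^{\mathrm{BH}(b)}$ everywhere, by definition if $k=1$ and by induction otherwise. Averaging Lemma 1 over the rays that correspond to $S_i$ gives

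$$
g_i^{(k)}(c\,;S_i)\ge\frac{c-b}{Km}>\frac\alpha m\qquad\text{for } b+K\alpha<c<\bar u .
$$

Since $g_i^{(k)}$ is nondecreasing in $c$, it follows that $\hat c_i^{(k)}\le b+K\alpha$. For (4), use Proposition 3 below. If $(\gamma+k)\alpha\ge1$, the right side of (4) contains every hypothesis. $\square$

**Remark 2.1.** For $k=1$, the theorem shows that the cap at $2\alpha$ in Fithian and Lei (2020, Appendix C.2.2) never changes the output, and that it can be lowered to $(1+\gamma)\alpha$. Theorem 6 shows that it can be lowered no further. For dBY we obtain

$$
\mathcal R^{\mathrm{BH}(\alpha/L_m)}\subseteq\mathcal R^{\mathrm{dBY}(\alpha)}\subseteq\mathcal R^{\mathrm{BH}(\alpha+\alpha/L_m)} .
$$

So dBY can recover the logarithmic correction, but very little beyond it.

**Remark 2.2.** Inclusion (4) is deterministic, so it holds even if the correlation matrix used for calibration is wrong. Under the global null, a misspecified dBH therefore has FDR at most $(1+\gamma)\alpha$ whenever the true law is PRDS. For two-sided $z$-tests with any true correlation matrix, its global-null FDR is at most $e(1+\gamma)\alpha$. This uses Wei (2026, Corollary 3.2): for centered Gaussian statistics, two-sided $\mathrm{BH}(c)$ makes a rejection with probability at most $ec$.

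**Remark 2.3.** Positive dependence cannot replace (2). Let $p_1$ be uniform and $S_1$ constant. Let all other $p$-values be 0 when $p_1\le\alpha/2$ and 1 otherwise. For $m\alpha/2\le c<1$,

$$
g_1^{(1)}(c)=\frac{\alpha}{2m}+\frac cm-\frac\alpha2 .
$$

Hence $\hat c_1^{(1)}=(m+1)\alpha/2$, provided this is less than one.

## 3 Examples

### 3.1 Multivariate $z$- and $t$-statistics

Let $\Sigma$ be a positive definite correlation matrix with columns $\Sigma_i$. For $Z\sim N(\mu,\Sigma)$, the conditioning statistic is $S_i=Z-\Sigma_iZ_i$, and rays run in the direction $\pm\Sigma_i$.

For $t$-tests we have $Z\sim N(\mu,\sigma^2\Sigma)$ and $T_j=Z_j/\hat\sigma$, where $\hat\sigma^2$ is an independent estimate with $\nu\ge1$ degrees of freedom. This includes the coefficient tests in a Gaussian linear model. The conditioning statistic is $S_i=(Z-\Sigma_iZ_i,\ \nu\hat\sigma^2+Z_i^2)$. Given $S_i$, the statistics are functions of $t=T_i$:

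$$
T_j(t)=a_j\sqrt{\nu+t^2}+\Sigma_{ij}\,t, \tag{5}
$$

where $a_j$ depends only on $S_i$ (Fithian and Lei, 2020, Section 3).

**Proposition 3.** *One- and two-sided $z$- and $t$-tests have unit speed.*

*Proof.* Let $\bar F$ be the null survival function, and write $T_j(t)$ for the $j$th statistic along a ray in either model. We show that

$$
T_j(t_0)\le t_0\quad\Longrightarrow\quad \bar F(T_j(t))/\bar F(t)\ \text{ is nondecreasing for } t\ge t_0. \tag{6}
$$

This gives (2) for one-sided tests. For two-sided tests, change signs so that $t_0>0$, apply (6) to both $T_j$ and $-T_j$, and take the minimum.

Let $\eta=-\bar F'/\bar F$ be the hazard rate. To prove (6) we need $\eta(T_j)\,T_j'\le\eta(t)$. For $z$-tests, $T_j'=\Sigma_{ij}\le1$, so $T_j(t)\le t$ persists. The inequality follows because the normal hazard rate is increasing.

For $t$-tests, $T_j(t)\le t$ is equivalent to $a_j\le(1-\Sigma_{ij})\,t/\sqrt{\nu+t^2}$, so it again persists. By (5),

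$$
T_j'(t)=\frac{tT_j+\nu\Sigma_{ij}}{\nu+t^2}\le\frac{tT_j+\nu}{\nu+t^2}.
$$

With $G(t)=(\nu+t^2)\eta(t)$, it therefore suffices to show

$$
G(t)\ge(\nu+st)\,\eta(s)\qquad\text{for } s\le t. \tag{7}
$$

Let $\psi(t)\propto(\nu+t^2)^{-(\nu+1)/2}$ be the density. We use two facts about $t>0$.

First, $t\eta(t)$ is nondecreasing. Its reciprocal is $\int_1^\infty\psi(tv)/\psi(t)\,dv$, and the integrand decreases in $t$.

Second, $G(t)\ge\nu t$. Indeed $(\nu+t^2)\psi(t)/(\nu t)$ vanishes at infinity and has derivative $-(1+t^{-2})\psi(t)$, so it is at least $\bar F(t)$.

Direct differentiation gives $G'(t)=\eta(t)\{G(t)-(\nu-1)t\}$. Hence

$$
G'(t)\ge\max\{0,\ t\eta(t)\}\ge s\eta(s)\qquad\text{for all } t\ge s .
$$

Integrating from $s$ proves (7). $\square$

### 3.2 Log-concave exponential families

Suppose $T\in\mathbb R^d$ has density proportional to $e^{\theta't}\pi(t)$, where $\pi$ is a log-concave probability density. We take the interior of its support as the sample space. We test $\theta_i=0$ or $\theta_i\le0$ conditionally on $S_i=T_{-i}$, using one-sided or equal-tailed $p$-values.

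This covers two further examples from Fithian and Lei (2020, Appendix B). One is post-selection $z$-testing given a convex selection event. The other is edge testing in a Gaussian graphical model, where the Wishart density is log-concave once the sample size exceeds the number of variables by at least two.

**Proposition 4.** *Every log-concave exponential family has speed $3e$ below $1/2$.*

*Proof.* Fix $j\ne i$ and all other coordinates. Write the density as $\pi(s,t)$, where $s$ is coordinate $i$ and $t$ is coordinate $j$, translated so that the ray lies on $t=0$. Put

$$
A=\int_0^\infty\!\pi(s,t)\,dt,\quad B=\int_{-\infty}^0\!\pi(s,t)\,dt,\quad
C=\int_s^\infty\!\pi(s',0)\,ds',\quad D=\int_{-\infty}^s\!\pi(s',0)\,ds' .
$$

The right-tailed $p$-values of $H_j$ and $H_i$ are $w=A/(A+B)$ and $u=C/(C+D)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $A$ and $B$, which are positive and finite on the ray, are locally Lipschitz in $s$. Work at a point where both are differentiable.

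For a univariate log-concave law, the ratio of the density to the distribution function is nonincreasing. Therefore

$$
M:=\sup_{t>0}\pi(s,t)\le\frac{\pi(s,0)}{1-w}.
$$

For $t>0$, $s'>s$ and $\lambda\in(0,1)$, log-concavity gives

$$
\pi\big(s+\lambda(s'-s),\,(1-\lambda)t\big)\ \ge\ \pi(s,t)^{1-\lambda}\pi(s',0)^\lambda\ \ge\ \pi(s,t)\,\{\pi(s',0)/M\}^\lambda .
$$

Integrating over $t>0$ yields

$$
A\big(s+\lambda(s'-s)\big)\ge(1-\lambda)\,A(s)\,\{\pi(s',0)/M\}^\lambda .
$$

Take logarithms, divide by $\lambda$, and let $\lambda\downarrow0$. We obtain

$$
\pi(s',0)\le eM\exp\{(s'-s)A'/A\}.
$$

If $A'<0$, integration over $s'>s$ gives $-A'/A\le eM/C$. If $A'\ge0$ this inequality is trivial. Reflecting both coordinates gives the analogous bound for $B$, so

$$
-\frac{A'}{A}\le\frac{e\,\pi(s,0)}{(1-w)\,C},\qquad \frac{B'}{B}\le\frac{e\,\pi(s,0)}{w\,D}.
$$

Now $-w'=w(1-w)(B'/B-A'/A)$ and $-u'=\pi(s,0)/(C+D)$. Regarding $w$ as a function of $u$, we conclude that almost everywhere

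$$
\frac{dw}{du}\le e\left(\frac wu+\frac{1-w}{1-u}\right). \tag{8}
$$

Suppose $u_0\le1/2$ and $\kappa=w(u_0)/u_0\ge1$. By (8), the locally Lipschitz function $\min\{w(u),\kappa u\}$ has derivative at most $e(\kappa+2)\le3e\kappa$ almost everywhere on $(0,u_0)$. Hence

$$
w(yu_0)\ge\{1-3e(1-y)\}\,w(u_0),
$$

which is (2). For equal-tailed tests, reflect $s$ if necessary so that $p_i=2u$, and apply this conclusion to both $w$ and $1-w$. $\square$

## 4 The exact gain from recursive refinement

Theorem 2 allows each round to add $\alpha$ to the cutoffs. We now show that, when there are many discoveries, only the first round can add that much.

In this section $\alpha\le1/2$, and we consider right-tailed $z$-tests with $\Sigma_{ij}\ge0$ for all $i,j$. Every $p$-value is then nonincreasing along $z+s\Sigma_j$ as $s$ increases.

No pruning occurs in this setting, by the argument of Fithian and Lei. If $j\in\mathcal R_+^{(0)}(z)$, then $\widehat R_j^{(1)}\ge mp_j(z)/(\gamma\alpha)$ on the part of the ray beyond $z$, so $g_j^{(1)}(\gamma\alpha\,;S_j)\le\alpha/m$. Thus $\mathcal R_+^{(0)}\subseteq\mathcal R_+^{(1)}$. By induction the sets $\mathcal R_+^{(k)}$ increase with $k$, and $\mathrm{dBH}^k_\gamma$ reports all of $\mathcal R_+^{(k)}$.

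### 4.1 The limiting constants

Define $f_0(s)=1\{s>0\}$ and, for $k\ge1$,

$$
f_k(s)=\min\Big\{1,\ \int_{-\infty}^sf_{k-1}(t)\,dt\Big\},\qquad \beta_k=\min\{s:f_k(s)=1\}. \tag{9}
$$

This is a saturating linear front equation of the type solved by Brunet and Derrida (2015). The generating-function argument for the next result, given in Appendix A, follows their approach.

**Proposition 5.** *For $k\ge1$,*

$$
\beta_k=1+\sum_{j=2}^k\frac{(-\beta_{k+1-j})^j}{j!}.
$$

*In particular $\beta_1=1$, $\beta_2=3/2$ and $\beta_3=47/24$. Moreover, $\beta_k/k\to1/e$.*

**Theorem 6.** *Fix $\alpha,\gamma,k$, and $a\in(\gamma,1/\alpha)$. Consider any sequence of problems as above, with data $z$ such that $R^{\mathrm{BH}(a\alpha)}\to\infty$ and $R^{\mathrm{BH}(a\alpha)}/m\to0$.*

1. *The number of rejections satisfies*
$$
\limsup\ \frac{R^{\mathrm{dBH}^k_\gamma(\alpha)}}{R^{\mathrm{BH}(a\alpha)}}\ \le\ \frac1{f_k(a-\gamma)} .
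$$
2. *If $a>\gamma+\beta_k$, then eventually $\mathcal R^{\mathrm{dBH}^k_\gamma(\alpha)}\subseteq\mathcal R^{\mathrm{BH}(a\alpha)}$.*
3. *There are equicorrelated problems, and a nonempty open set of data in each, for which the hypotheses hold and the ratio in Claim 1 converges to $1/f_k(a-\gamma)$. In particular, the inclusion in Claim 2 can fail for every $a<\gamma+\beta_k$.*

For example, in this regime $\mathrm{dBH}_1(\alpha)$ makes asymptotically at most twice as many rejections as $\mathrm{BH}(1.5\alpha)$. Since $f_2(1)=1/2$, the refined procedure $\mathrm{dBH}_1^2(\alpha)$ can make twice as many as $\mathrm{BH}(2\alpha)$. A cap at $2\alpha$ can therefore discard half of its rejections.

### 4.2 Proof of the upper bounds

Let $\bar\Phi$ and $\phi$ be the standard normal survival function and density, and let $\zeta=\bar\Phi^{-1}$. For $w\le1/2$ and $y\in(0,1]$, put $s_w(y)=\zeta(yw)-\zeta(w)$ and

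$$
J_j^{(k)}(z,w)=\frac m\alpha\int_0^\infty\frac{\phi(\zeta(w)+s)\,ds}{\widehat R_j^{(k)}(z+s\Sigma_j)}
=\frac{mw}{\alpha}\int_0^1\frac{dy}{\widehat R_j^{(k)}(z+s_w(y)\Sigma_j)} .
$$

**Lemma 7.**

*(a) If $j\in\mathcal R_+^{(k)}(z)$ and $w\le p_j(z)$, then $J_j^{(k)}(z,w)\le1$.*

*(b) If all entries of $\Sigma$ are positive, $p_j(z)\le w$, and $J_j^{(k)}(z,w)\le1$, then $j\in\mathcal R_+^{(k)}(z)$.*

*(c) For $s\ge0$, the ratio $\bar\Phi(\zeta(u)+s)/u$ is nondecreasing in $u$. If $u,w\to0$ with $\log u/\log w\to1$, and $\rho\to1$, then for fixed $y$,*

$$
\bar\Phi\big(\zeta(u)+\rho\,s_w(y)\big)/u\to y .
$$

*Proof.* (a) On the ray, the set $\{q_j\le q_j(z)\}$ contains the half-line $\{z+s\Sigma_j:s\ge0\}$. The integral of $1/\widehat R_j^{(k)}$ over that half-line is thus at most $\alpha/m$. As $\widehat R_j^{(k)}\le m$, this forces $p_j\le\alpha\le1/2$, and it says $J_j^{(k)}(z,p_j)\le1$. The first formula for $J$ shows that it is nondecreasing in $w\le1/2$.

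(b) Now $q_j$ is strictly monotone on the ray, so $\{q_j\le q_j(z)\}$ equals the half-line. There $Z_j\ge0$, so $\mu_j=0$ maximizes the density among $\mu_j\le0$. Consequently

$$
\frac m\alpha\, g_j^{(k)}(q_j\,;S_j)=J_j^{(k)}(z,p_j)\le J_j^{(k)}(z,w)\le1 .
$$

(c) Let $\eta$ be the normal hazard rate, which is increasing and satisfies $\eta(t)\sim t$. The logarithm of the ratio is $-\int_0^s\eta(\zeta(u)+t)\,dt$, which gives monotonicity. Taking $u=w$ shows that $s_w(y)\zeta(w)\to\log(1/y)$. The limit follows because $\zeta(u)/\zeta(w)\to1$. $\square$

*Proof of Theorem 6, Claims 1 and 2.* Consider any $a>\gamma$ and any sequence with $r\to\infty$, $r/m\to0$ and, eventually,

$$
p_{(\ell)}(z)\ge a\alpha\ell/m\qquad\text{for all }\ell>r. \tag{10}
$$

We prove by induction on $k$ that every such sequence satisfies

$$
\limsup R_+^{(k)}(z)/r\le1/f_k(a-\gamma). \tag{11}
$$

Claim 1 is the case $r=R^{\mathrm{BH}(a\alpha)}$. For $k=0$, (10) gives $R_+^{(0)}\le r$.

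Assume (11) for $k-1$. Fix $v\ge1$, and suppose that along a subsequence some $j\in\mathcal R_+^{(k)}(z)$ has rank greater than $vr$. By (10), $p_j\ge w:=a\alpha vr/m$, and $w\to0$. Write $z_y=z+s_w(y)\Sigma_j$. Lemma 7(a) gives

$$
av\int_0^1\frac{r\,dy}{R_+^{(k-1)}(z_y)+1}\le1. \tag{12}
$$

Fix $y>\gamma/a$. No coordinate of $z_y-z$ exceeds $s_w(y)$. For $\ell>r$ we have $u_\ell:=a\alpha\ell/m\ge w/v$, so by Lemma 7(c),

$$
p_{(\ell)}(z_y)\ \ge\ \bar\Phi\big(\zeta(u_\ell)+s_w(y)\big)\ \ge\ u_\ell\,\frac{\bar\Phi(\zeta(w/v)+s_w(y))}{w/v}\ =\ (y-o(1))\,u_\ell ,
$$

uniformly in $\ell$. Thus $z_y$ satisfies (10) with any $a'\in(\gamma,ay)$ in place of $a$. By the induction hypothesis and the continuity of $f_{k-1}$ on $(0,\infty)$, the integrand in (12) has lower limit at least $f_{k-1}(ay-\gamma)$. Fatou's lemma now gives

$$
v\int_0^{a-\gamma}f_{k-1}(t)\,dt\le1. \tag{13}
$$

If (11) failed, then for some $v>1/f_k(a-\gamma)$ we would have $R_+^{(k)}>vr$ infinitely often. Some member would then have rank above $vr$, contradicting (13). This completes the induction.

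For Claim 2, a rejection outside $\mathcal R^{\mathrm{BH}(a\alpha)}$ has rank above $r=R^{\mathrm{BH}(a\alpha)}$. If this occurs infinitely often, (13) holds with $v=1$, which means $a-\gamma\le\beta_k$. $\square$

Claim 3 reverses these inequalities and is proved in Appendix A.

## 5 A ceiling for all calibrated thresholding rules

The constants $\beta_k$ are unbounded, so it remains to ask what unlimited refinement, or a different rule altogether, could achieve.

Call a nonrandomized procedure $\mathcal R$ a *calibrated thresholding rule* at level $\alpha$ if two conditions hold for each $i$. First, it rejects $H_i$ exactly when $p_i$ lies in an interval that has left endpoint zero and depends only on $S_i$. Second, when the $i$th parameter is zero,

$$
\mathbb E\left[\frac{1\{i\in\mathcal R\}}{R\vee1}\,\Big|\,S_i\right]\le\frac\alpha m\quad\text{almost surely.} \tag{14}
$$

This class includes all the procedures of Section 4 and their limits as $k\to\infty$. For arbitrary correlations, it includes any conditional calibration of $p$-value thresholds that never needs pruning, whatever estimator $\widehat R_i$ is used.

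Define

$$
h_i=\frac{m}{\sum_{j=1}^m(p_j\vee p_i)^{-1}},\qquad \mathcal R^{\mathrm{HM}(\alpha)}=\{i:h_i\le\alpha\}.
$$

For the most significant hypothesis, $h_i$ is the harmonic mean $p$-value of Wilson (2019). We use $\mathcal R^{\mathrm{HM}(\alpha)}$ only as an envelope and make no claim that it controls the FDR.

**Theorem 8.** *Consider one-sided $z$- or $t$-tests with any correlation matrix. Every calibrated thresholding rule at level $\alpha$ satisfies, almost surely,*

$$
\mathcal R\ \subseteq\ \mathcal R^{\mathrm{HM}(\alpha)}\ \subseteq\ \big\{i:\ q_i\le(1+L_m-L_{N_i})\,\alpha\big\}\ \subseteq\ \mathcal R^{\mathrm{BH}(L_m\alpha)} .
$$

*Proof.* Put

$$
E_\ell=\sum_{j>\ell}\frac1{p_{(j)}},\qquad h_{(\ell)}=\frac{m}{\ell/p_{(\ell)}+E_\ell}.
$$

Then $h_{(\ell)}$ is nondecreasing in $\ell$, and $h_i=h_{(N_i)}$. By (1), $1/p_{(\ell)}\le m/(\ell q_i)$ for $\ell\ge N_i$. This gives $q_i\le(1+L_m-L_{N_i})h_i$, and with it the last two inclusions.

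For the first inclusion we use downward induction on the rank. Assume that every rejected hypothesis $j$ of rank greater than $r$ has $h_j\le\alpha$, at any sample point. This is vacuous for $r=m$. Let $i\in\mathcal R(x)$ have rank $r$.

Suppose $R(x_{i,y})\ge\ell$ for some $\ell>r$. The rejected hypothesis with the largest $p$-value at $x_{i,y}$ has rank at least $\ell$, so $h_{(\ell)}(x_{i,y})\le\alpha$. On the other hand, (3) with unit speed gives $h_{(\ell)}(x_{i,y})\ge y\,h_{(\ell)}(x)$. Therefore

$$
R(x_{i,y})\ge\ell\quad\Longrightarrow\quad y\le y_\ell:=\alpha/h_{(\ell)}(x). \tag{15}
$$

By the thresholding property, $H_i$ is rejected at $x_{i,y}$ for every $y\in(0,1]$. For $R\ge1$ we also have

$$
\frac1R\ge\frac1{R\vee r}=\frac1r-\sum_{\ell>r}\frac{1\{R\ge\ell\}}{\ell(\ell-1)} .
$$

Combining these facts with (14) and (15),

$$
\frac\alpha m\ \ge\ p_i(x)\int_0^1\frac{dy}{R(x_{i,y})}\ \ge\ p_i(x)\left(\frac1r-\sum_{\ell>r}\frac{y_\ell}{\ell(\ell-1)}\right).
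$$

The sum telescopes to $\alpha E_r/(mr)$, because

$$
\frac{y_\ell}{\ell(\ell-1)}=\frac\alpha m\left(\frac{E_{\ell-1}}{\ell-1}-\frac{E_\ell}{\ell}\right).
$$

Rearranging gives $(\alpha/m)(r/p_i+E_r)\ge1$, which is $h_i\le\alpha$.

Null sets do not affect the argument. All laws in the model are equivalent, and by Fubini's theorem a null set meets almost every ray in a null set. So if the induction hypothesis and (14) hold almost surely, so does the conclusion of each step. $\square$

For two-sided tests, (14) bounds the integral along each of the two rays by $2\alpha/m$. The same proof then gives Theorem 8 with $2\alpha$ in place of $\alpha$.

The envelope cannot be reduced at any configuration of small $p$-values, because recursive refinement reaches it.

**Proposition 9.** *Fix $m,\gamma,i$ and $v\in(0,\infty)^m$ with $\sum_\ell(v_\ell\vee v_i)^{-1}>1$. Consider right-tailed $z$-tests with common correlation $\rho$. There is a $k$ such that, for all sufficiently small $\alpha$ and $1-\rho>0$, the procedure $\mathrm{dBH}_\gamma^k(\alpha)$ rejects $H_i$ whenever $p_\ell\le\alpha v_\ell/m$ for all $\ell$.*

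The proof is in Appendix A. At $p_\ell=\alpha v_\ell/m$, the hypothesis says precisely that $h_i<\alpha$.

Taking $v_\ell=a\ell$ gives $q_i=a\alpha$, and the hypothesis becomes $a<1+L_m-L_i$. The bound on $q_i$ in Theorem 8 is therefore sharp at every rank and for every $m$. At rank one it is $L_m\alpha$.

## 6 Discussion

For $z$- and $t$-tests, a single round of calibration is worth at most a doubling of the level. An analyst can therefore see everything that dBH might report by running BH at level $(1+\gamma)\alpha$, before specifying the correlation matrix or computing any integral. For refined procedures, a cap at $(\gamma+k)\alpha$ is always harmless, while a fixed cap at $2\alpha$ is not. Larger gains require more rounds, and in the regime of Theorem 6 these are worth $\alpha/e$ each in the long run.

Theorem 8 also indicates where further gains must come from. A nonrandomized method that goes beyond the harmonic-mean envelope must give up either thresholding or the equal conditional budgets in (14). Adaptive weights and estimates of the null proportion are examples of the second option.

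Several questions remain open. Our sharpness results concern the most favorable data sets, which have positive but possibly small probability, so the optimal multiplier for *average* power may be below 2. We do not claim that $3e$ is optimal for log-concave families, or that $\gamma+k$ is optimal for $k\ge2$ when correlations may be negative. Discrete and permutation models are not covered, although Lemma 1 suggests looking for an analogue of (2) there.

## A Proofs

### A.1 Proof of Proposition 5

The recursion (9) preserves order and $f_1\le f_0$. Hence $f_k\le f_{k-1}$ for all $k$, and $f_k'=f_{k-1}-1\{s>\beta_k\}$ almost everywhere.

For $\lambda>0$ put $\Lambda_k=\lambda^{k+1}\int_0^\infty e^{-\lambda s}f_k(s)\,ds$. Integration by parts gives

$$
\Lambda_k=\Lambda_{k-1}-\lambda^{k-1}e^{-\lambda\beta_k}.
$$

Since $\Lambda_0=1$ and $0\le\Lambda_k\le\lambda^k$, we obtain

$$
\sum_{k\ge1}\lambda^{k-1}e^{-\lambda\beta_k}=1,\qquad0<\lambda<1. \tag{16}
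$$

As $\lambda\downarrow0$, the terms after the $(k+1)$st sum to $O(\lambda^{k+1})$. Setting the coefficient of $\lambda^k$ to zero gives the stated formula for $\beta_k$.

The recursion also commutes with translations, and $f_k(s)\ge f_0(s-\beta_k)$. Therefore $\beta_{k+l}\le\beta_k+\beta_l$, and by Fekete's lemma $\beta_k/k\to\kappa:=\inf_k\beta_k/k$. The bound $f_k(s)\le s^k/k!$ for $s>0$ gives $\beta_k\ge(k!)^{1/k}\ge k/e$, so $\kappa\ge1/e$.

Suppose $\kappa>1/e$. Then $\lambda e^{-\kappa\lambda}\le1/(e\kappa)<1$ for all $\lambda>0$. Because $\beta_k\ge\kappa k$, the series in (16) converges locally uniformly in a complex neighborhood of $(0,\infty)$. By analyticity it equals one on all of $(0,\infty)$. But it is at most $e^{-\kappa\lambda}/\{1-1/(e\kappa)\}$, which tends to zero as $\lambda\to\infty$. This contradiction shows that $\kappa=1/e$. $\square$

### A.2 Proof of Theorem 6, Claim 3

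Let $m\to\infty$, let the common correlation be $\rho=1-1/m$, and put $r=\lceil\log m\rceil$. Consider any $a>0$ and any data that eventually satisfy

$$
p_\ell\le\gamma\alpha/m\quad(\ell\le r),\qquad p_\ell\le a\alpha\ell/m\quad(r<\ell\le r^2). \tag{17}
$$

We prove by induction on $k$ that

$$
\limsup\ r/R_+^{(k)}(z)\le f_k(a-\gamma). \tag{18}
$$

The first $r$ hypotheses are rejected in every round, both at $z$ and at every coordinatewise larger point. So the ratio in (18) is always at most one. For $k=0$ and $a\le\gamma$, at least $r^2$ hypotheses are rejected. This proves the base case.

For the induction step we may assume $f_k(a-\gamma)<1$. Fix $v>1$ with $vf_k(a-\gamma)<1$, and take any sequence of indices $j\in(r,vr]$. Then $p_j\le w:=a\alpha vr/m$. Write $z_y=z+s_w(y)\Sigma_j$.

Every coordinate of $z_y-z$ is at least $\rho s_w(y)$. Lemma 7(c), applied with $u=a\alpha r^2/m$, shows that

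$$
p_\ell(z_y)\le(y+o(1))\,a\alpha\ell/m\qquad\text{uniformly in } r<\ell\le r^2 .
$$

Thus $z_y$ satisfies (17) with any $a'>ay$ in place of $a$. By the induction hypothesis, for $y\ne\gamma/a$,

$$
\limsup\ r/\widehat R_j^{(k)}(z_y)\le f_{k-1}(ay-\gamma).
$$

These ratios are bounded by one, so the reverse Fatou lemma gives

$$
\limsup J_j^{(k)}(z,w)\le av\int_0^1f_{k-1}(ay-\gamma)\,dy=vf_k(a-\gamma)<1 .
$$

By Lemma 7(b), $H_j$ is eventually rejected. The sequence of indices was arbitrary, so eventually $R_+^{(k)}\ge\lfloor vr\rfloor$. Letting $v\uparrow1/f_k(a-\gamma)$, with $1/0=\infty$, proves (18).

Finally, for the $a$ of the theorem, take $z$ in the open set defined by

$$
p_\ell<\frac{\gamma\alpha}m\ \ (\ell\le r),\qquad
1<\frac{mp_\ell}{a\alpha\ell}<1+\frac1m\ \ (r<\ell\le r^2),\qquad
p_\ell>a\alpha\ \ (\ell>r^2).
$$

This set is nonempty because $a\alpha<1$, and on it $R^{\mathrm{BH}(a\alpha)}=r$. Condition (17) eventually holds with every $a'>a$. Hence (18) and the continuity of $f_k$ give $\liminf R_+^{(k)}/r\ge1/f_k(a-\gamma)$. Claim 1 supplies the reverse inequality. $\square$

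### A.3 Proof of Proposition 9

Relabel so that $v_1\le\dots\le v_m$. Set $a_j^{(0)}=0$, and define $a_j^{(k)}$ by

$$
v_j\int_0^{a_j^{(k)}}\frac{dt}{\big|\{\ell:a_\ell^{(k-1)}>t\}\cup\{j\}\big|}=1. \tag{19}
$$

Take any sequence with $\alpha\to0$ and $\rho\to1$. We claim that if $0<a<a_j^{(k)}$, and $p_\ell(z)\le a\alpha v_\ell/m$ for all $\ell$, then eventually $j\in\mathcal R_+^{(k)}(z)$. For $k=0$ there is nothing to prove.

For $k\ge1$, put $w=a\alpha v_j/m$ and $z_y=z+s_w(y)\Sigma_j$. By Lemma 7(c), $p_\ell(z_y)\le(y+o(1))\,a\alpha v_\ell/m$ for every $\ell$. By induction, each $\ell$ with $a_\ell^{(k-1)}>ay$ eventually belongs to $\mathcal R_+^{(k-1)}(z_y)$. The reverse Fatou lemma and (19) give

$$
\limsup J_j^{(k)}(z,w)\le v_j\int_0^a\frac{dt}{\big|\{\ell:a_\ell^{(k-1)}>t\}\cup\{j\}\big|}<1 .
$$

Lemma 7(b) proves the claim.

The recursion (19) preserves order, so $a_j^{(k)}$ is nondecreasing in $k$. It is bounded by $m/v_j$ and hence has a limit $a_j$. With $n(t)=|\{\ell:a_\ell>t\}|$, dominated convergence gives

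$$
\int_0^{a_j}\frac{dt}{n(t)}=\frac1{v_j}.
$$

It follows that $a_1\ge\dots\ge a_m$, that $a_m=m/v_m$, and that $a_j-a_{j+1}=j(1/v_j-1/v_{j+1})$. Summing,

$$
a_i=\frac i{v_i}+\sum_{\ell>i}\frac1{v_\ell}=\sum_{\ell=1}^m\frac1{v_\ell\vee v_i}>1 .
$$

Choose $k$ with $a_i^{(k)}>1$ and apply the claim with $a=1$. $\square$
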